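# Approximating $k$-Means via Subquadratically Many Same-Cluster Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many same-cluster queries an efficient algorithm needs to approximate Euclidean $k$-means within $1+\epsilon$, a question of Ailon, Bhattacharya, Jaiswal and Kumar. Earlier algorithms locate the clusters one by one and make $\Omega(k^2)$ queries. We give a fully polynomial-time algorithm that makes $k^{2-4\epsilon+O(\epsilon^2)}\,\mathrm{poly}(\epsilon^{-1}\log k)$ queries and competes with whatever partition the oracle holds. Under a hardness hypothesis for sparse PCA, we prove that this guarantee requires the exponent $2-(4+o(1))\epsilon$.

## 1 Introduction

The $k$-means objective is the most common way to measure the quality of a clustering, and it is NP-hard to approximate within some constant factor [4]. Ashtiani et al. [3] proposed to get around such hardness by letting the algorithm ask an expert whether two points lie in the same cluster.

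Ailon et al. [1] then asked how many such queries a $(1+\epsilon)$-approximation needs, if its running time must be polynomial in the input size and $1/\epsilon$. They proved an upper bound of $O(k^9/\epsilon^4)$ and, under the Exponential Time Hypothesis (ETH), a lower bound of $k/\mathrm{polylog}\,k$. Labelling every point of a coreset reduces the upper bound to $\tilde O(k^2)$ for fixed $\epsilon$. Two obstacles stand in the way of closing the remaining gap.

1. Known algorithms label a sampled point by comparing it with a representative of each cluster. Even finding $k$ representatives in this way takes $\binom k2$ queries.
2. Known lower bounds enumerate the oracle's answers. They cannot exceed $\tilde O(k/\epsilon)$ on instances of size $\mathrm{poly}(k)$, since these can be approximated in time $2^{\tilde O(k/\epsilon)}$ without an oracle [12].

In this paper we overcome both obstacles. We adopt the setting of Li, Song and Zhang [17]: the oracle may hold an arbitrary partition. In their work a *reducible* cluster, one that other centers cover cheaply, need not be recovered. They also found experimentally that querying nearby clusters first saves many queries. We show that one of two similar savings is always available. If few pairs of points are close, we query all of them. If many are close, then points of many different clusters can share a center, and their clusters never have to be identified.

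**Problem Setup.** The input is a set $X\subset\mathbb R^d$ of $n$ points and an integer $k\ge2$. An oracle holds a partition of $X$ into at most $k$ *clusters* $X_1,X_2,\dots$. Given two points, it tells whether they lie in the same cluster. Running times count arithmetic operations on reals.

**Definition 1 (cost).** Let $Y$ be a set of points with positive weights $w_x$, equal to $1$ by default. Write $w(Y)$ for its total weight and $\mu_Y$ for its centroid. For a set $Z$ of centers, let
$$\Phi(Y,Z)=\sum_{x\in Y}w_x\min_{z\in Z}\|x-z\|^2,\qquad \Delta(Y)=\Phi(Y,\{\mu_Y\}).$$

**Definition 2 (approximation).** Let $\Phi^*=\sum_i\Delta(X_i)$. A set $Z$ of at most $k$ centers is a *$c$-approximation* if $\Phi(X,Z)\le c\,\Phi^*$.

The setting of [1] is the special case in which the oracle's partition is optimal.

**Our Contributions.** We give a fully polynomial-time $(1+\epsilon)$-approximation with
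$$k^{\,2-4\epsilon/(1+28\epsilon)}\cdot\mathrm{poly}(\epsilon^{-1}\log k)$$
queries (Section 4). It opens at most $k$ centers, assumes nothing about the data, and its query count is independent of $n$ and $d$. To our knowledge, it is the first approximation scheme with $o(k^2)$ queries for every fixed $\epsilon$.

We also prove a conditional lower bound of $k^{2-(4+o(1))\epsilon}$ queries (Section 5). The two exponents agree to first order in $\epsilon$, including the constant $4$.

The lower bound has two limitations. It assumes that sparse PCA with large constant sparsity is hard, which we do not know how to derive from ETH or planted clique. It also uses a partition that need not be optimal. Thus our upper bound covers the setting of [1], while tightness is proved for Definition 2.

**Related Work.** Under a margin assumption, Ashtiani et al. [3] recover the clustering with $O(k^2\log k+k\log n)$ queries. Gamlath et al. [14] approximate the cost and the labels together, and Chien et al. [9] treat clusters that are not too small. Li et al. [17] recover $K$ centroids with $\tilde O(\epsilon^{-4}KL^2)$ queries, where $L\ge K$ is the number of clusters discovered. All these bounds are at least quadratic. The recent lower bounds of [10, 16] concern running time without an oracle.

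Our algorithm borrows several ideas. The potentials play the role of the dual variables of Jain and Vazirani [15]. Shared centers are found by dependent random choice [13]. A similar alternative, between few near pairs and a dense ball, underlies data-dependent hashing [2]. Grouping by scale and acting on a whole band at once also appears in [17].

## 2 Preliminaries

Throughout Sections 2–4, $t\ge2$ is an integer, $\delta>0$ is smaller than a suitable absolute constant, and
$$\alpha=1+\frac1{4(t-1)}.$$

We use the inequality $\|u+v\|^2\le(1+\delta)\|u\|^2+(2/\delta)\|v\|^2$. If $Y$ is partitioned into sets $B$ of weights $w_B$, then
$$\Delta(Y)=\sum_B\Delta(B)+\frac1{w(Y)}\sum_{\{B,B'\}}w_Bw_{B'}\|\mu_B-\mu_{B'}\|^2. \tag{1}$$

Sensitivity sampling, a mixture of $D^2$-sampling and uniform sampling within the cells of an approximate solution, reduces the number of points.

**Lemma 1 ([6]).** For $\gamma\in(0,1)$ there are a number $N=k\cdot\mathrm{poly}(\gamma^{-1}\log k)$ and a polynomial-time computable distribution $\pi$ on $X$ with the following property. If $P$ consists of $N$ independent samples from $\pi$, each with weight $1/(N\pi(x))$, then
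$$\mathbb E\sup_{1\le|Z|\le k}\left|\frac{\Phi(P,Z)}{\Phi(X,Z)}-1\right|\le\gamma .$$

Here we exclude the trivial case in which $X$ has at most $k$ distinct points. The result is often quoted with constant success probability, and that form implies this one. Each sample contributes at most $b=O(k/N)$ to the ratio, so the supremum $V$ has variance at most $b(1+2\mathbb EV)$ [8, Chapter 11]. Chebyshev's inequality then bounds $\mathbb EV$.

## 3 Shared Centers

This section makes no queries. Its proofs are in Appendix A.

The first lemma estimates a vertex of a geometric graph from $t$ random neighbors. The squared error is only slightly more than half the squared length of an edge.

**Lemma 2.** Let $G$ be a graph without isolated vertices, whose vertices are placed in $\mathbb R^d$. Draw a vertex $x$ with probability proportional to its degree, and draw independent uniform neighbors $y_1,\dots,y_t$ of $x$. From $G$ one can compute in polynomial time a map $h$ from vertices to $\mathbb R^d$ such that
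$$\mathbb E\Big\|x-\frac1t\sum_{j=1}^th(y_j)\Big\|^2\le\frac\alpha2\,\mathbb E\|x-y_1\|^2 .$$

**Definition 3 (adjacency).** Suppose that each point $x$ has a *potential* $a_x\ge0$. Two points $x,x'$ are *adjacent* if
$$\alpha(1+\delta)\|x-x'\|^2<a_x+a_{x'}.$$
A center $c$ *serves* $x$ if $\|x-c\|^2<a_x$.

If many points have high degree, then many share a $t$-tuple of neighbors, and hence an estimate.

**Lemma 3.** Let $N,M,S$ be positive integers, $D=\lceil N/M\rceil$ and $r=\lceil4S(16M)^t/\delta^3\rceil$. Suppose that among at most $N$ points, $r$ have at least $D$ neighbors each. Then a center serving at least $S$ points can be found in expected polynomial time.

The last lemma merges $m$ points near a common center at the price of about $m-1$ of them. It lets us avoid opening extra centers.

**Lemma 4.** Let $H$ consist of at least $2/\delta^3$ weighted points with $w_x\|x-c\|^2\le v$. For every $1\le m\le|H|$, one can find in expected polynomial time a set $J\subseteq H$ with $|J|=m$ and $\Delta(J)\le(1+4\delta)(m-1)v$.

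## 4 Main Algorithm

**Algorithm.** We work on the sample $P$ of Lemma 1. Let $\Phi_P^*$ be the cost of the partition that the oracle induces on $P$.

The idea is to lower the potentials, by finding shared centers, until few pairs are adjacent. We query these pairs and merge those in a common cluster. Unmerged members of one cluster are then nonadjacent, so by (1) the oracle's partition pays almost as much for them as the shared centers do.

Two difficulties arise.

1. Merging creates new centroids and hence new adjacent pairs. We control this by querying low-degree points at once and postponing the others.
2. Each shared center must replace a center of the oracle's partition. Points that carry a tiny fraction of their cluster's weight cannot pay for one. We give such points a fallback, which is to use the centers of nearby heavier points.

First compute a solution $Z_0$ for $P$ whose cost $U$ is within an absolute constant factor $c_0$ of optimal [15]. If $U=0$, return it. Otherwise set the parameters as in Table 1. If $M=0$, query all pairs and return the centroids, which takes at most $16N^{2-1/(t+4)}$ queries.

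**Table 1: Notation**

| Symbol | Value | Role |
|---|---|---|
| $M$ | $\lfloor N^{1/(t+4)}/16\rfloor$ | bound on cluster size after Phase 1 |
| $D$ | $\lceil N/M\rceil$ | degree threshold |
| $\Theta$ | $M/\delta^2$ | weight ratio for the fallback |
| $v_i$ | $(1+\delta)^i\,\delta U/(c_0N)$ | value of level $i$ |
| $L$ | least $i$ with $v_i\ge2U$ | top level |
| $s_0,\ s_1,\ s_2$ | $\lceil2M^2/\delta^3\rceil,\ 3Ms_0,\ 2Ls_1$ | group sizes |
| $S,\ r$ | $L(L+2)s_2,\ \lceil4S(16M)^t/\delta^3\rceil$ | parameters of Lemma 3 |

A *block* $B$ is a set of points known to lie in one cluster. We treat it as a point $\mu_B$ of weight $w_B$. It has a *level* $\ell_B\in\{0,\dots,L\}$ and potential
$$a_B=v_{\ell_B-1}/w_B\quad\text{if }\ell_B\ge1,\qquad a_B=0\quad\text{if }\ell_B=0.$$
Phase 1 gives each point a fallback cost $b_x$. The *tag* of $B$ is the least of $v_0,\dots,v_L,\infty$ that is at least $\sum_{x\in B}b_x$.

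A *group* $H$ is a set of blocks with a common level $\ell<L$, a common tag $\tau_H$, and a center $c$ such that $w_B\|\mu_B-c\|^2\le v_H:=v_\ell$ for all $B\in H$. Groups are disjoint. Blocks outside all groups are *loose* and have level $L$.

To *resolve* a point or block, we query it against all remaining points, open a center at the centroid of its cluster, and delete that cluster.

---

**Algorithm 1**

*Phase 1.*

1. Sample $\lceil(N/M)\ln(4N)\rceil$ points of $P$ uniformly, and resolve each that has not yet been deleted.
2. For each remaining $x$, let $Q(x)$ be the $D$ points nearest to $x$ among the remaining points of weight at least $\Theta w_x$. If there are fewer than $D$, take them all. Query $x$ against $Q(x)$.
3. Set $b_x=w_x\max_{z\in Q(x)}\|x-z\|^2$ if $|Q(x)|=D$, and $b_x=\infty$ otherwise.
4. Let the blocks be the connected components of the positive answers. All are loose and unmarked.

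*Phase 2.* Repeatedly apply the first applicable rule, until none applies.

- **(a)** If a group has fewer than $s_1$ blocks, disband it. Its blocks become loose and unmarked.
- **(b)** If an unmarked block has at most $D$ neighbors, query it against them. If all answers are negative, mark it. Otherwise merge it with one neighbor from its cluster into a loose, unmarked block.
- **(c)** If at least $r$ blocks are unmarked, use Lemma 3 to find a center serving $S$ blocks. These have positive levels, so $s_2$ of them share a level and a tag. Move those $s_2$ blocks to a new group and lower their level by one.

*Phase 3.* Resolve all unmarked blocks. Then, while some nonempty group has fewer than $s_0$ blocks, resolve one of its blocks. Discard the empty groups.

*Phase 4.* Let $k'$ be $k$ minus the number of resolved clusters. A *plan* gives one center to each loose block and $j_H\in\{0,\dots,|H|\}$ centers to each group, using at most $k'$ in total. Its *price* is $\sum_{B\text{ loose}}\Delta(B)+\sum_Hf_H(j_H)$, where
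$$f_H(0)=|H|\tau_H,\qquad f_H(j)=\sum_{B\in H}\Delta(B)+(|H|-j)v_H\quad(j\ge1).$$

1. Find a cheapest plan by dynamic programming. If no plan has finite price, return $Z_0$.
2. In each group with $j_H\ge1$, merge $|H|-j_H+1$ blocks chosen by Lemma 4, and open the centroids of the resulting $j_H$ sets.
3. Open the centroid of each loose block.
4. Let $Z$ be the set of all opened centers. Return the better of $Z$ and $Z_0$.

---

**Analysis.** The proofs are in Appendix B. Call a run *regular* if Phase 1 resolves every cluster with more than $M$ points of $P$. We first count the queries.

**Lemma 5.** A run is regular with probability at least $3/4$. A regular run takes expected polynomial time and makes $N^{2-1/(t+4)}\,\mathrm{poly}(\delta^{-1}\log N)$ queries.

The next lemma records what the negative answers certify.

**Lemma 6.** After Phase 3, no two remaining blocks of the same cluster are adjacent.

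This certificate yields a cheap plan, and the price of a plan bounds its actual cost. Let $R$ be the total cost $\sum\Delta(C)$ of the resolved clusters.

**Lemma 7.** In a regular run with $\Phi_P^*<U$, some plan has price $F$ with $R+F\le(\alpha+O(\delta))\Phi_P^*$.

**Lemma 8.** If the chosen plan has finite price $F$, then $|Z|\le k$ and $\Phi(P,Z)\le(1+O(\delta))(R+F)$.

Together with Lemma 1, these give the main theorem.

**Theorem 9.** For every integer $t\ge2$ and $\delta\in(0,1)$, a $\big(1+\frac1{4(t-1)}+\delta\big)$-approximation can be computed with probability at least $0.9$ in time $\mathrm{poly}(n,d,t,1/\delta)$, using
$$k^{2-1/(t+4)}\,\mathrm{poly}(\delta^{-1}\log k)$$
queries. In particular, for $\epsilon\in(0,1)$, a $(1+\epsilon)$-approximation can be computed in time $\mathrm{poly}(n,d,1/\epsilon)$ with $k^{2-4\epsilon/(1+28\epsilon)}\,\mathrm{poly}(\epsilon^{-1}\log k)$ queries.

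*Remark 1.* Taking $t=2$ gives a $(5/4+\delta)$-approximation with $\tilde O(k^{11/6})$ queries for fixed $\delta$. We have not optimized the polynomial factors, and they are large.

## 5 Lower Bound

In the sparse PCA detection problem we are given $p$ vectors in $\mathbb R^d$. In the null case they are independent standard Gaussians. In the planted case, $\sqrt{\theta/s}\,g$ is added to a uniformly random set of $s$ of them, for one further standard Gaussian $g$. Read coordinate by coordinate, the planted input consists of $d$ samples from $N(0,I_p+\theta vv^\top)$, with $v$ an $s$-sparse unit vector.

For constant $\theta$, exhaustive search succeeds with $d=O(s\log p)$. Known algorithms whose running time is a fixed polynomial need about $s^2\log p$ samples when $s$ is small compared with $p$ [7, 11]. We assume only that no such algorithm matches exhaustive search.

**Hypothesis 1.** For every $C\ge1$, the following holds for all sufficiently large fixed $s$ and all $\theta\le C$. If $d\le Cs\ln p$, then every randomized test running in time $O(p^C)$ has distinguishing advantage $o(1)$ as $p\to\infty$.

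Appendix C gives the proof of the next theorem, followed by low-degree evidence for the hypothesis in this range of parameters.

**Theorem 10.** Assume Hypothesis 1. Let $\mathcal A$ run in time $\mathrm{poly}(n,d,1/\epsilon)$ and return a $(1+\epsilon)$-approximation with probability at least $2/3$, for every partition held by the oracle. Then for every $\gamma>0$ and all sufficiently small $\epsilon>0$, its worst-case number of queries exceeds $k^{2-(4+\gamma)\epsilon}$ for infinitely many $k$.

*Remark 2.* Here is the intuition for the constant $4$. In the hard instance, points of one cluster have correlation $\rho$, while $k$ centers unrelated to the clusters save a fraction $\rho_0$ of the cost. About $k^{2-\rho^2/\rho_0}$ pairs look as correlated as a true pair. Subject to $\rho-\rho_0=\epsilon$, the minimum of $\rho^2/\rho_0$ is $4\epsilon$.

## A Omitted Proofs in Section 3

### A.1 Proof of Lemma 2

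Let $T$ be the random walk operator of $G$. It is self-adjoint with respect to the degree distribution, so it has orthonormal eigenfunctions $f_i$ with eigenvalues $\lambda_i\in[-1,1]$. Write the position map as $\sum_iu_if_i$ with $u_i\in\mathbb R^d$, and set
$$h=\sum_i\varphi_iu_if_i,\qquad\varphi_i=\frac{t\lambda_i}{1+(t-1)\lambda_i^2}.$$
This is $tT(I+(t-1)T^2)^{-1}$ applied to the position map, so it can be computed by solving linear systems.

For $j\ne j'$, the three expectations
$$\mathbb Ef_i(x)f_{i'}(y_j),\qquad\mathbb Ef_i(y_j)f_{i'}(y_j),\qquad\mathbb Ef_i(y_j)f_{i'}(y_{j'})$$
vanish when $i\ne i'$. When $i=i'$ they equal $\lambda_i$, $1$ and $\lambda_i^2$, respectively. The expected squared error is therefore
$$\sum_i\|u_i\|^2\Big(1-2\varphi_i\lambda_i+\varphi_i^2\,\frac{1+(t-1)\lambda_i^2}t\Big)=\sum_i\|u_i\|^2\frac{(1-\lambda_i)(1+\lambda_i)}{1+(t-1)\lambda_i^2}.$$

Since $\lambda\le(t-1)\lambda^2+\frac1{4(t-1)}$, we have $1+\lambda\le\alpha(1+(t-1)\lambda^2)$. Hence the error is at most $\alpha\sum_i\|u_i\|^2(1-\lambda_i)=\frac\alpha2\mathbb E\|x-y_1\|^2$. ∎

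### A.2 Proof of Lemma 3

Choose $r$ points of degree at least $D$, and $D$ neighbors of each. This gives $rD$ ordered pairs.

*Lopsided edges.* Call an edge $\{x,z\}$ lopsided if $a_z\le\delta a_x$. Adjacency then gives $\|x-z\|^2<a_x$, so $z$ serves $x$. If one of the points serves $S$ points, we are done. Otherwise there are fewer than $NS$ lopsided edges. They account for at most $2NS\le rD/2$ of our pairs, which we discard.

*A dense band.* For $i\in\mathbb Z$ let $V_i=\{x:\delta^{-i}\le a_x<\delta^{-i-2}\}$. Every remaining pair lies within some $V_i$, and every point lies in at most two bands.

For each band, form a bipartite graph from the pairs within it, with first entries on the left and second entries on the right. Together these graphs have at least $rD/2$ edges, at most $2r$ left vertices and at most $2N$ right vertices.

Repeatedly delete left vertices of degree below $D/16$ and right vertices of degree below $rD/(16N)$. This removes at most $rD/4$ edges, so some band retains a graph $G$ with $e>0$ edges. Since $D\ge N/M$ and $r\le N$, every vertex of $G$

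- is adjacent to at least a $1/(16M)$ fraction of the opposite side, and
- has degree at least $r/(16M)$.

*A good tuple.* Apply Lemma 2 to $G$ and put $c(\mathbf y)=\frac1t\sum_jh(y_j)$. The vertices $x$ and $y_1$ have the same distribution, so adjacency gives
$$\mathbb E\|x-c(\mathbf y)\|^2\le\frac{\mathbb E(a_x+a_{y_1})}{2(1+\delta)}=\frac{\mathbb Ea_x}{1+\delta}.$$
It follows that $\mathbb E[a_x\mathbf 1\{c(\mathbf y)\text{ serves }x\}]\ge\frac\delta2\mathbb Ea_x$. Potentials in $G$ differ by a factor of at most $\delta^{-2}$, so $c(\mathbf y)$ serves $x$ with probability at least $\delta^3/2$.

The same bound holds conditionally on $x$ lying in one of the two sides, say $A$. Let $A'$ be the other side. Let $g_x$ be the fraction of $t$-tuples of neighbors of $x$ whose center serves $x$. Then $\sum_{x\in A}g_x\deg(x)\ge e\delta^3/2$.

For $\mathbf y$ uniform in $(A')^t$, the expected number of points served by $c(\mathbf y)$ is thus at least
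$$\sum_{x\in A}g_x\Big(\frac{\deg x}{|A'|}\Big)^t\ge\frac{\delta^3}{2(16M)^{t-1}}\cdot\frac e{|A'|}\ge\frac{\delta^3r}{2(16M)^t}\ge2S.$$
This number never exceeds $N$, so it is at least $S$ with probability at least $S/N$. We sample tuples from both sides until one succeeds. ∎

### A.3 Proof of Lemma 4

The case $m=1$ is trivial. If $m-1\ge1/\delta$, any $J$ works, since $\Delta(J)\le mv$.

Otherwise draw $m$ independent uniform members of $H$. Let $w_i$ be their weights, $u_i$ their offsets from $c$, and $W=\sum_iw_i$. Expanding (1) and using $w_i\|u_i\|^2\le v$, the multiset $J$ of draws satisfies
$$\Delta(J)\le(m-1)v-2\sum_{i<j}\frac{w_iw_j\langle u_i,u_j\rangle}W .$$
Writing $1/W=\int_0^\infty e^{-\sigma W}d\sigma$ and using independence,
$$\mathbb E\frac{w_1w_2\langle u_1,u_2\rangle}W=\int_0^\infty\big\|\mathbb E[w_1u_1e^{-\sigma w_1}]\big\|^2\big(\mathbb Ee^{-\sigma w_1}\big)^{m-2}d\sigma\ge0.$$

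So $\mathbb E\Delta(J)\le(m-1)v$. By Markov's inequality, the required bound holds with probability at least $4\delta/(1+4\delta)\ge2\delta$. Two draws coincide with probability at most $m^2/(2|H|)\le\delta$. Each trial therefore succeeds with probability at least $\delta$. ∎

## B Omitted Proofs in Section 4

### B.1 Proof of Lemma 5

*Phase 1.* A cluster with more than $M$ points is missed with probability at most $1/(4N)$, and there are at most $N$ clusters. This phase makes $O(N^2\log N/M)$ queries.

*Phase 2.* Consider
$$\Lambda=\sum_B\ell_B+Ls_1\cdot(\text{number of groups}).$$
It is nonnegative and initially at most $NL$. Rule (a) does not increase it. Each of the fewer than $N$ merges increases it by at most $L$. Rule (c) decreases it by $s_2-Ls_1=Ls_1$.

Hence at most $2N/s_1$ groups are ever created, and rule (a) unmarks at most $2N$ blocks in total. Counting also the initial blocks and the merges, an unmarked block arises at most $4N$ times. Each use of rule (b) marks or destroys one. This phase therefore makes at most $4ND$ queries.

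*Phase 3.* Let $q$ be the number of resolutions. In a regular run they delete at most $Mq$ blocks. Every group starts this phase with at least $s_1$ blocks, so a group that falls below $s_0$ has lost at least $2Ms_0$.

There are thus at most $q/(2s_0)$ such groups, and each causes fewer than $s_0$ resolutions. Fewer than $r$ blocks are unmarked, so $q\le r+q/2$. This phase makes at most $2rN$ queries.

Finally, $M\ge N^{1/(t+4)}/32$, $L=O(\delta^{-1}\log(N/\delta))$, and
$$r=O\big(L^3\delta^{-6}(16M)^{t+3}\big)=O\big(L^3\delta^{-6}N^{1-1/(t+4)}\big).$$
This proves the query bound. The time bound follows from the same counts and Lemmas 3 and 4. ∎

### B.2 Proof of Lemma 6

All remaining blocks are marked. Take two adjacent ones, and consider the last moment at which either became marked. Both existed then. Neither level has increased since, because an increase unmarks the block. So they were adjacent at that moment, were queried against each other, and the answer was negative. ∎

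### B.3 Proof of Lemma 7

Below, $C$ ranges over the remaining clusters. There are at most $k'$ of them, and each has at most $M$ points. Note that $Nv_0\le\delta\Phi_P^*$.

For a block $B\subseteq C$, call $w_B/w(C)$ its *share*. Call $B$ *light* if its share is below $\eta=1/(2M\Theta)$. Call a group *thin* if the shares of its blocks sum to less than $1$. A thin group $H$ has fewer than $1/\eta\le\delta s_0\le\delta|H|$ blocks that are not light. Let $E$ be the union of the light blocks in thin groups.

*Thin groups.* We give them no centers.

The points of $C$ with weight at least $w(C)/(2M)$ carry at least half of its weight. One of them, $z_C$, therefore satisfies
$$\|z_C-\mu_C\|^2\le2\Delta(C)/w(C).$$
The block containing $z_C$ is not light.

Let $x\in C\cap E$. Then $w_{z_C}\ge\Theta w_x$. But $z_C\notin Q(x)$, since otherwise the two points would share a block. Hence $|Q(x)|=D$ and
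$$b_x\le w_x\|x-z_C\|^2\le(1+\delta)w_x\|x-\mu_C\|^2+\frac{4w_x\Delta(C)}{\delta\,w(C)}.$$
Since $w(C\cap E)\le M\eta\,w(C)\le\delta^2w(C)/2$, summing gives
$$\sum_{x\in C\cap E}b_x\le(1+\delta)\Phi(C\cap E,\{\mu_C\})+2\delta\Delta(C).$$

The right-hand side is below $2U\le v_L$. So each block $B\subseteq E$ has a finite tag, which is at most $(1+\delta)\sum_{x\in B}b_x+v_0$. All blocks of a group have the same tag, and at least a $1-\delta$ fraction of a thin group is light. Therefore
$$\sum_{H\text{ thin}}f_H(0)\le\sum_C\Phi(C\cap E,\{\mu_C\})+O(\delta)\Phi_P^*. \tag{2}$$

*Other blocks.* Put $C'=C\setminus E$, which is nonempty. For $B\subseteq C'$ put $y_B=w_B/w(C')$. Each $y_B$ is at least the share of $B$, and $\sum_By_B\le k'$. By Lemma 6 and (1),
$$\Delta(C')\ge\sum_{B\subseteq C'}\Big(\Delta(B)+\frac{w_Ba_B(1-y_B)}{\alpha(1+\delta)}\Big).$$
Since $v_{\ell_B}\le(1+\delta)w_Ba_B+v_0$, we obtain
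$$\sum_{B\not\subseteq E}\big(\Delta(B)+v_{\ell_B}(1-y_B)\big)\le\alpha(1+\delta)^2\sum_C\Delta(C')+\delta\Phi_P^*. \tag{3}$$

*Rounding.* Consider the linear program with a variable $j_H\in[1,|H|]$ for each group that is not thin, and a variable $j_B\in[0,1]$ for each loose block. The variables must sum to at most $k'$, and we minimize
$$\sum_{H\text{ not thin}}f_H(j_H)+\sum_{B\text{ loose}}\big(\Delta(B)+v_L(1-j_B)\big).$$
The choice $j_H=\sum_{B\in H}y_B$ and $j_B=y_B$ is feasible, and its value is at most the left-hand side of (3).

The polytope is an integer box cut by one integer bound on the sum of the coordinates. Its vertices are integral, so an integral solution is at least as good. For small $\delta$, the bound (3) is below $2U\le v_L$. This solution therefore has $j_B=1$ for every loose block, and it defines a plan.

Add (2) and (3). The lemma follows from $\Phi(C\cap E,\{\mu_C\})+\Delta(C')\le\Delta(C)$ and $R+\sum_C\Delta(C)=\Phi_P^*$. ∎

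### B.4 Proof of Lemma 8

The definition of a plan gives $|Z|\le k$, and $Z$ is nonempty because Phase 1 resolves a cluster. Resolved clusters cost at most $R$, and a loose block costs at most $\Delta(B)$. By Lemma 4 and (1), a group with $j_H\ge1$ costs at most $(1+4\delta)f_H(j_H)$.

Let $x$ be a point in a group with $j_H=0$. Then $b_x$ is finite. Send $x$ to the center nearest to a uniformly random $z\in Q(x)$. Since $w_x\le w_z/\Theta$, this shows that
$$\Phi(\{x\},Z)\le(1+\delta)b_x+\frac2{\delta D\Theta}\Phi(P,Z).$$
Over all such $x$, the first terms sum to at most $1+\delta$ times the price of these groups. The second terms sum to at most $2\delta\,\Phi(P,Z)$, because $N/(D\Theta)\le\delta^2$. Hence
$$\Phi(P,Z)\le(1+4\delta)(R+F)+2\delta\,\Phi(P,Z),$$
and the claim follows by rearranging. ∎

### B.5 Proof of Theorem 9

Apply Lemma 1 with $\gamma=\delta^2/4$. With probability at least $1-\delta/4$, the sample preserves the cost of every solution within a factor $1\pm\delta$.

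The sample weights are unbiased, so $\mathbb E\Phi_P^*\le\Phi^*$. By Markov's inequality, $\Phi_P^*\le(1+\delta)\Phi^*$ with probability at least $\delta/2$. Both events hold with probability at least $\delta/4$.

Run Algorithm 1, and abort if it exceeds the query bound of Lemma 5 or four times its expected time bound. Given $P$, the run is regular and completes with probability at least $1/2$. Its output then costs at most $(\alpha+O(\delta))\Phi_P^*$ on $P$. This follows from Lemmas 7 and 8 if $\Phi_P^*<U$, and from the choice of $Z_0$ otherwise.

Each trial thus gives an $(\alpha+O(\delta))$-approximation with probability at least $\delta/8$. Make $O(1/\delta)$ independent trials, keep the solution that is cheapest on $X$, and rescale $\delta$.

For the last statement, take $t=\lceil1/(4\epsilon)\rceil+2$ and $\delta=\epsilon^2/2$. Then
$$\frac1{4(t-1)}+\delta\le\frac\epsilon{1+4\epsilon}+\frac{\epsilon^2}2\le\epsilon,\qquad\frac1{t+4}\ge\frac{4\epsilon}{1+28\epsilon}. \qquad∎$$

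## C Omitted Proofs in Section 5

### C.1 Proof of Theorem 10

Fix $\beta\in(0,1/22)$ with $4/(1-11\beta)<4+\gamma/4$. For small fixed $\epsilon$ and $p\to\infty$, set
$$\rho=2\epsilon,\qquad\rho_0=(1-11\beta)\epsilon,\qquad m=\lceil1/(\beta^3\epsilon)\rceil,$$
$$\kappa=p^4,\qquad k=2\kappa,\qquad n=\kappa(m+1),\qquad d=\lceil2\ln n/\rho_0\rceil.$$

Suppose that $\mathcal A$ makes at most $k^{2-(4+\gamma)\epsilon}$ queries for all large $k$. By taking the best of a constant number of runs, we may assume that it fails with probability at most $\beta\epsilon$ and makes $q=O(\kappa^{2-(4+\gamma)\epsilon})$ queries.

*The instance.* The clusters are $\kappa$ independent standard Gaussian singletons and $\kappa$ independent tuples of $m$ points.

- With probability $\beta$, a tuple is *fake* and consists of independent standard Gaussians.
- Otherwise it is *genuine*, with points $\sqrt\rho\,g+\sqrt{1-\rho}\,\xi_i$ for independent standard Gaussians $g,\xi_1,\dots,\xi_m$.

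The $n$ points are presented in random order.

Let $Z$ be the output, let $\psi(x)=\min\{1,\Phi(\{x\},Z)/d\}$, and let $x_1,\dots,x_m$ be the first tuple. We shall prove three statements that contradict each other for large $p$:
$$\mathbb E\psi(x_1)\le1-\epsilon+3\beta\epsilon+o(1), \tag{4}$$
$$\mathbb E[\psi(x_1)\mid\text{fake}]\ge1-\epsilon+4\beta\epsilon-o(1), \tag{5}$$
$$\mathbb E[\psi(x_1)\mid\text{genuine}]=\mathbb E[\psi(x_1)\mid\text{fake}]+o(1). \tag{6}$$

*Proof of (4).* A tuple has expected cost $(m-1)d(1-(1-\beta)\rho)$. By Chebyshev's inequality, $\Phi^*\le\kappa md(1-(1-\beta)\rho)$ with probability $1-o(1)$. If this holds and $\mathcal A$ succeeds, the average of $\psi$ over all tuple points is at most
$$(1+\epsilon)(1-2\epsilon+2\beta\epsilon)\le1-\epsilon+2\beta\epsilon.$$
The average is always at most $1$, so (4) follows by symmetry.

*Proof of (5).* For a nonempty set $Y$ of fake points, $|Y|^{-1/2}\sum_{x\in Y}x$ is a standard Gaussian. Its norm exceeds $\sqrt d+\sqrt{2(|Y|+1)\ln n}$ with probability at most $n^{-|Y|-1}$. By a union bound, with probability $1-o(1)$ every such $Y$ satisfies
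$$\frac1{d|Y|}\Big\|\sum_{x\in Y}x\Big\|^2\le1+\frac1\beta+(1+\beta)\rho_0(|Y|+1)\le\frac3\beta+(1+\beta)\rho_0|Y|.$$

Partition the fake points with $\psi(x)<1$ according to their nearest center. There are at most $k$ parts, and each part $Y$ costs at least $\sum_{x\in Y}\|x\|^2-\|\sum_{x\in Y}x\|^2/|Y|$. Also $\mathbb E\big|\|x\|^2/d-1\big|=o(1)$, since $d\to\infty$.

Sum over all fake points and divide by their expected number $\beta\kappa m$. This gives
$$\mathbb E[\psi(x_1)\mid\text{fake}]\ge1-(1+\beta)\rho_0-\frac6{\beta^2m}-o(1).$$
Now $(1+\beta)\rho_0\le(1-10\beta)\epsilon$ and $6/(\beta^2m)\le6\beta\epsilon$, which proves (5).

*Proof of (6).* For $j\in\{0,2,m\}$, define an experiment $W_j$ by making two changes to the instance.

- The first $j$ points of the first tuple have the genuine joint law, and the others are independent standard Gaussians.
- The oracle treats all $m$ of these points as singletons.

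If $\mathcal A$ exceeds its time or query bound in such an experiment, we stop it and take $Z=\{0\}$.

**Step 1: hiding shifted points.** Let $\nu=N(u,(1-\sigma)I_d)$, where $0\le\sigma\le\rho$ and $\|u\|^2\le3\rho^2d$. Under the standard Gaussian, the second moment of the likelihood ratio of $\nu$ is
$$\Lambda=(1-\sigma^2)^{-d/2}e^{\|u\|^2/(1+\sigma)}\le e^{4\rho^2d}=\kappa^{O(\epsilon)}\le\kappa^{1/4}.$$

In a list of at least $\kappa$ standard Gaussians, replace a uniformly random set $J$ of entries, of fixed size at most $p$, by independent draws from $\nu$. With $J'$ an independent copy of $J$, the likelihood ratio of the new list has second moment
$$\mathbb E\Lambda^{|J\cap J'|}\le\exp(\Lambda p^2/\kappa)=1+o(1).$$
The two lists are therefore at total variation distance $o(1)$.

**Step 2: comparing $W_m$ with $W_2$.** Given $x_1,x_2$, the other points of a genuine tuple are distributed as
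$$u+\sqrt{1-\rho}\,\Big(\xi_i+\sqrt{\tfrac\rho{1+\rho}}\,g'\Big),\qquad u=\frac{\rho(x_1+x_2)}{1+\rho},$$
with $g'$ a standard Gaussian. With probability $1-o(1)$ we have $\|u\|^2\le3\rho^2d$.

Take a sparse PCA input with $s=m-2$ and $\theta=s\rho/(1+\rho)$. We build a clustering instance from it as follows.

1. Generate a genuine pair $x_1,x_2$ and the other $\kappa-1$ tuples.
2. Map each of the $p$ input vectors $y$ to $u+\sqrt{1-\rho}\,y$.
3. Add $\kappa+s-p$ fresh standard Gaussians and shuffle all the points.

Run $\mathcal A$, treating every point outside the $\kappa-1$ generated tuples as a singleton. We can answer all its queries.

By Step 1, this experiment is within distance $o(1)$ of $W_2$ in the null case and of $W_m$ in the planted case. This holds jointly with the identities of $x_1$ and $x_2$.

We have $\theta\le2/\beta^3$ and $d\le s\ln p$ for large $p$. The simulation runs in time $O(p^C)$ with $C$ independent of $\epsilon$. Since $s\to\infty$ as $\epsilon\to0$, Hypothesis 1 applies for all small enough $\epsilon$.

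Consider two tests. One accepts with probability $\psi(x_1)$, and the other accepts if $\{x_1,x_2\}$ is queried. They show that both $\mathbb E\psi(x_1)$ and the probability of querying $\{x_1,x_2\}$ differ by $o(1)$ between $W_m$ and $W_2$.

**Step 3: comparing $W_2$ with $W_0$.** In $W_2$, given $x_1$, the point $x_2$ has law $N(\rho x_1,(1-\rho^2)I_d)$. Step 1 hides it among the singletons. So $\mathbb E\psi(x_1)$ differs by $o(1)$ between $W_2$ and $W_0$.

In $W_0$ the singletons are exchangeable, so $\{x_1,x_2\}$ is queried with probability at most $q/\binom\kappa2$. The log-likelihood ratio of $W_2$ to $W_0$ is a sum of $d$ independent identically distributed terms of finite variance. Under $W_2$ its mean is
$$-\frac d2\ln(1-\rho^2)\le(4+\gamma/2)\,\epsilon\ln\kappa$$
for small $\epsilon$ and large $p$. So the likelihood ratio is at most $\kappa^{(4+3\gamma/4)\epsilon}$ with probability $1-o(1)$. The probability of querying $\{x_1,x_2\}$ in $W_2$ is thus at most
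$$o(1)+\kappa^{(4+3\gamma/4)\epsilon}\,q\Big/\binom\kappa2=o(1).$$

**Step 4: restoring the oracle.** By Steps 2 and 3, the pair $\{x_1,x_2\}$ is queried with probability $o(1)$ in both $W_m$ and $W_0$. These two experiments are symmetric in $x_1,\dots,x_m$, and $m$ is fixed. Hence, with probability $1-o(1)$, no pair within the first tuple is queried.

On that event the run is the same as with the true oracle. It corresponds to a genuine first tuple in $W_m$ and to a fake one in $W_0$. Steps 2 and 3 show that $\mathbb E\psi(x_1)$ differs by $o(1)$ between $W_m$ and $W_0$. This proves (6), and the theorem. ∎

### C.2 Evidence for Hypothesis 1

The following calculation does not prove the hypothesis and is not used above. It shows that polynomials of degree $\Omega(s\log p)$ fail at the detection problem. By the usual low-degree heuristic, this suggests a running time exponent that grows with $s$.

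Let $\ell$ be the size of the intersection of two independent supports. By [5], the degree-$j$ projection of the likelihood ratio has squared norm $\mathbb E\,G_j(\theta^2\ell^2/s^2)$. Here $G_j$ is the Taylor series of $(1-z)^{-d/2}$, truncated at degree $\lfloor j/2\rfloor$.

Put $\ell_0=s/(2C^3)$ and suppose that $j\le\ell_0\ln p/(4\ln(2C^3))$.

- For $\ell\le\ell_0$, we have $G_j(\theta^2\ell^2/s^2)\le e^{d\theta^2\ell^2/s^2}\le p^{\ell/2}$.
- For $\ell>\ell_0$, we have $G_j(\theta^2\ell^2/s^2)\le(\ell/\ell_0)^jp^{\ell_0/2}\le p^{3\ell/4}$.

An intersection of size $\ell$ has probability at most $(s^2/p)^\ell$. The squared norm is therefore $1+o(1)$.
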